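\documentclass[a4paper]{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ox}{\overline{x}}
\newcommand{\omu}{\overline{\mu}}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Covariance Analysis of Symmetric and Anti-Symmetric Pairwise Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Pahikkala, Viljanen, Airola and Waegeman compares the effective
dimension of a pairwise kernel with those of its symmetric, anti-symmetric and
permutation invariant forms. We give a short proof in which all three
comparisons come from one splitting of the covariance operator, and no
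individual eigenvalues are compared. The proof is for symmetric data
distributions. Two of the comparisons were originally stated for arbitrary
distributions, but we show that each fails for some kernel whenever the
distribution is not symmetric, and we find the optimal correction. We also give
short proofs of the accompanying theorems on approximation and regularization
bias, with the original constants.
\end{abstract}

\section{Introduction}

In pairwise learning, the effect of exchanging the two members of a pair is
often known before any data are seen. The exchange leaves an interaction between
two proteins unchanged \citep{benhur}, and it reverses the sign of a preference
\citep{herbrich}. A kernel method can be made to respect this by replacing its
kernel $K$ with a symmetric form $K^S$ or an anti-symmetric form $K^A$. Their sum
is the permutation invariant form $K^{PI}$.

The benefit of the replacement can be measured by the effective dimension
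$D(K,\mu,\lambda)$, where $\mu$ is the distribution of the pairs and $\lambda$ is
the regularization parameter \citep{zhang,caponnetto}. The main theorem of
\citet[Theorem~4.3]{pahikkala} asserts that
\begin{equation}\label{claimone}
D(K^S,\mu,\lambda)\leq D(K,\mu,\lambda)\quad\text{and}\quad
D(K^A,\mu,\lambda)\leq D(K,\mu,\lambda)\;,
\end{equation}
and that for symmetric $\mu$ one also has
\begin{equation}\label{claimtwo}
D(K,\mu,\lambda)\leq D(K^{PI},\mu,\lambda)\;.
\end{equation}
Their proof first computes the integral operators of the transformed kernels. It
obtains (\ref{claimone}) from the Rayleigh--Ritz comparison of eigenvalues, and
(\ref{claimtwo}) from an infinite dimensional Uhlmann theorem together with a
characterization of majorization for infinite sequences. The last step can be
shortened with von Neumann's concavity inequality for trace functions (see
\citet{bourin} for the matrix case), but the two halves then still rest on two
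separate theorems. Later work treats larger symmetry groups under assumptions
that tie the kernel to the group. \citet{bietti} compare effective dimensions for
dot product kernels on the sphere, and \citet{elesedy} decomposes the hypothesis
space under a condition that for pairs reads $K=K^{PI}$.

Here we keep the kernel arbitrary and move from the integral operator to the
covariance operator on the feature space. Although $K$ is in general not the sum
of $K^S$ and $K^A$, its covariance operator under a symmetric measure \emph{is}
the sum of theirs. After this observation, both (\ref{claimone}) and
(\ref{claimtwo}) follow from the fact that inversion reverses the order of
positive operators, which is proved by completing a square.

Our contribution is this reduction; the ingredients are familiar. Covariances are
split by group averaging in the theory of data augmentation of \citet{chen}. The
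inequalities we end with are the monotonicity and the subadditivity of the trace
of $t/(t+\lambda)$. The latter is a special case of an inequality of
\citet{rotfeld}, and for this function the argument by inversion is folklore. We
write it out in full. Our results are as follows:
\begin{itemize}
\item For symmetric $\mu$, we prove (\ref{claimone}) and (\ref{claimtwo})
together, using nothing beyond the spectral theorem that already underlies the
definition of $D$ (Theorem~\ref{main}).
\item Without symmetry of $\mu$, the claim (\ref{claimone}) is false as printed
(Example~\ref{counter}). It holds for all kernels if and only if $\mu$ is
symmetric, so our proof covers every measure for which the original theorem is
true. For the other measures we give a sharp substitute (Theorem~\ref{general}).
\item The approximation and bias theorems of \citet{pahikkala} are proved in
full, the latter from one elementary inequality in place of five operator
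inequalities (Theorems~\ref{approx} and~\ref{bias}).
\end{itemize}

\section{Preliminaries}

Throughout, $\X$ is a compact metric space, $\mu$ is a Borel probability measure
on $\X$, and $\lambda>0$. We do not need $\mu$ to have a density. Hilbert spaces
are real and separable. For self-adjoint operators, $\bm{M}\geq\bm{N}$ means that
$\langle h,\bm{M}h\rangle\geq\langle h,\bm{N}h\rangle$ for all $h$. We write
$a\otimes b$ for the operator $h\mapsto\langle b,h\rangle a$.

\begin{definition}[Kernel and its operators]
A kernel is a function $K(x,\ox)=\langle\Phi(x),\Phi(\ox)\rangle$, where the
feature map $\Phi$ is a continuous map from $\X$ to a Hilbert space $\Hs$. The
integral operator of $K$ on $L^2(\X,\mu)$ and the (uncentered) covariance
operator of $\Phi$ on $\Hs$ are
\[
(\bm{T}_Kh)(x)=\int K(x,\ox)h(\ox)\,d\mu(\ox)\;,\qquad
\bm{C}=\int\Phi\otimes\Phi\,d\mu\;.
\]
\end{definition}
Every continuous positive semi-definite kernel has this form. Whichever feature
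map is chosen, the reproducing kernel Hilbert space of $K$ is, as a set of
functions,
\begin{equation}\label{rkhs}
\Hs(K)=\{\langle w,\Phi(\cdot)\rangle : w\in\Hs\}\;.
\end{equation}
This is the usual construction of that space
\citep[Theorem~4.21]{steinwart}; it plays no part in our results on effective
dimension.

\begin{definition}[Effective dimension]
With $\lambda_i$ running over the nonzero eigenvalues of $\bm{T}_K$, counted with
multiplicity,
\[
D(K,\mu,\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\;.
\]
\end{definition}

We use two standard facts and include their proofs.

\begin{lemma}\label{twoforms}
Let $\Phi$ be any feature map of $K$, let $\bm{C}$ be its covariance operator,
and let $\bm{R}=(\bm{C}+\lambda\bm{I})^{-1}$. Then
\[
D(K,\mu,\lambda)=\trace(\bm{I}-\lambda\bm{R})=\trace(\bm{R}\bm{C})
=\int\langle\Phi,\bm{R}\Phi\rangle\,d\mu<\infty\;.
\]
\end{lemma}
\begin{proof}
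Define $\bm{J}:\Hs\to L^2(\X,\mu)$ by $\bm{J}w=\langle w,\Phi(\cdot)\rangle$. Its
adjoint is $h\mapsto\int h\Phi\,d\mu$, so $\bm{T}_K=\bm{J}\bm{J}^*$ and
$\bm{C}=\bm{J}^*\bm{J}$. For $t\neq0$, the operator $\bm{J}$ maps the
$t$-eigenspace of $\bm{C}$ onto that of $\bm{T}_K$, with inverse $\bm{J}^*/t$.
The operator $\bm{C}$ is positive with finite trace $\int\|\Phi\|^2d\mu$, so it
has an orthonormal eigenbasis. In that basis,
$\bm{I}-\lambda\bm{R}=\bm{R}\bm{C}$ is diagonal with nonzero entries
$\lambda_i/(\lambda_i+\lambda)$. Finally,
$\bm{R}\bm{C}=\int(\bm{R}\Phi)\otimes\Phi\,d\mu$ and
$\trace(a\otimes b)=\langle b,a\rangle$.
\end{proof}

\begin{lemma}\label{inversion}
If $\bm{M}$ and $\bm{N}$ are bounded and self-adjoint with
$\bm{M}\geq\bm{N}\geq\lambda\bm{I}$, then $\bm{M}^{-1}\leq\bm{N}^{-1}$.
\end{lemma}
\begin{proof}
Completing the square gives
$\langle h,\bm{M}^{-1}h\rangle
=\max_g\,(2\langle g,h\rangle-\langle g,\bm{M}g\rangle)$, and likewise for
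$\bm{N}$. Replacing $\bm{M}$ by $\bm{N}$ can only increase the expression being
maximized.
\end{proof}

\section{Pairwise Kernels}

From now on $\X=\mathcal{P}^2$ for a compact metric space $\mathcal{P}$, and
$\sigma(v,v')=(v',v)$. A scalar or vector valued function $g$ on $\X$ is
symmetric if $g\circ\sigma=g$ and anti-symmetric if $g\circ\sigma=-g$. Any $g$ is
the sum of its symmetric and anti-symmetric parts
\[
\bm{S}g=\tfrac12(g+g\circ\sigma)\;,\qquad \bm{A}g=\tfrac12(g-g\circ\sigma)\;.
\]
A measure is symmetric if $\sigma$ preserves it. Under such a measure, every
integrable anti-symmetric function has integral zero.

\begin{definition}[Forms of a pairwise kernel]
The symmetric, anti-symmetric and permutation invariant forms of $K$ are
\begin{align*}
K^S(x,\ox)&=\tfrac14\big(K(x,\ox)+K(\sigma x,\ox)+K(x,\sigma\ox)
+K(\sigma x,\sigma\ox)\big)\;,\\
K^A(x,\ox)&=\tfrac14\big(K(x,\ox)-K(\sigma x,\ox)-K(x,\sigma\ox)
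+K(\sigma x,\sigma\ox)\big)\;,\\
K^{PI}(x,\ox)&=\tfrac12\big(K(x,\ox)+K(\sigma x,\sigma\ox)\big)
=K^S(x,\ox)+K^A(x,\ox)\;.
\end{align*}
\end{definition}
Fix a feature map $\Phi:\X\to\Hs$ of $K$. By bilinearity, the three forms have
the well-known feature maps \citep[compare][]{pahikkala,gnecco}
\[
\Phi^S=\bm{S}\Phi\;,\qquad\Phi^A=\bm{A}\Phi\;,\qquad
\Phi^{PI}=(\Phi^S,\Phi^A)\;,
\]
the first two with values in $\Hs$ and the last in $\Hs\oplus\Hs$.

\subsection{Covariance Operators of Pairwise Kernels}

Let $\bm{C}$, $\bm{C}_S$, $\bm{C}_A$ and $\bm{C}_{PI}$ be the covariance
operators of $\Phi$, $\Phi^S$, $\Phi^A$ and $\Phi^{PI}$.

\begin{lemma}\label{split}
If $\mu$ is symmetric, then $\bm{C}=\bm{C}_S+\bm{C}_A$ and
$\bm{C}_{PI}=\bm{C}_S\oplus\bm{C}_A$.
\end{lemma}
\begin{proof}
Insert $\Phi=\Phi^S+\Phi^A$ and $\Phi^{PI}=(\Phi^S,\Phi^A)$ in the definition.
The mixed terms $\Phi^S\otimes\Phi^A$ and $\Phi^A\otimes\Phi^S$ are
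anti-symmetric functions on $\X$, so they integrate to zero.
\end{proof}

\section{Error Bounds}

Bounds on the excess error of kernel ridge regression, such as those of
\citet{hsu}, involve the effective dimension, the approximation error and the
regularization bias. We take them in this order.

\subsection{Effective Dimension}

\begin{theorem}\label{main}
For every pairwise kernel $K$, symmetric measure $\mu$ and $\lambda>0$,
\begin{align*}
\max\{D(K^S,\mu,\lambda),D(K^A,\mu,\lambda)\}&\leq D(K,\mu,\lambda)\\
&\leq D(K^S,\mu,\lambda)+D(K^A,\mu,\lambda)=D(K^{PI},\mu,\lambda)\;.
\end{align*}
\end{theorem}
\begin{proof}
Let $\bm{R}$, $\bm{R}_S$ and $\bm{R}_A$ be the inverses of
$\bm{C}+\lambda\bm{I}$, $\bm{C}_S+\lambda\bm{I}$ and $\bm{C}_A+\lambda\bm{I}$.
Since $\bm{C}=\bm{C}_S+\bm{C}_A$, Lemma~\ref{inversion} gives
\[
\bm{R}\leq\bm{R}_S\quad\text{and}\quad\bm{R}\leq\bm{R}_A\;.
\]
We substitute this in the expressions of Lemma~\ref{twoforms}. Taking traces in
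$\bm{I}-\lambda\bm{R}_S\leq\bm{I}-\lambda\bm{R}$ and
$\bm{I}-\lambda\bm{R}_A\leq\bm{I}-\lambda\bm{R}$ gives the first inequality. The
second is
\begin{align*}
\trace(\bm{R}\bm{C})=\trace(\bm{R}\bm{C}_S)+\trace(\bm{R}\bm{C}_A)
&=\int\big(\langle\Phi^S,\bm{R}\Phi^S\rangle
+\langle\Phi^A,\bm{R}\Phi^A\rangle\big)d\mu\\
&\leq\int\big(\langle\Phi^S,\bm{R}_S\Phi^S\rangle
+\langle\Phi^A,\bm{R}_A\Phi^A\rangle\big)d\mu\;.
\end{align*}
The final equality holds because $\bm{C}_{PI}=\bm{C}_S\oplus\bm{C}_A$.
\end{proof}

This proves (\ref{claimone}) and (\ref{claimtwo}) for symmetric measures. The
rest of the subsection shows that the hypothesis on $\mu$ cannot be removed. It
is enough to look at kernels $K(x,\ox)=g(x)g(\ox)$ with a continuous real $g$,
for which Lemma~\ref{twoforms} gives
\begin{equation}\label{rankone}
D(K,\mu,\lambda)=\frac{\int g^2d\mu}{\int g^2d\mu+\lambda}\;.
\end{equation}
The same formula holds for $K^S$ and $K^A$ with $\bm{S}g$ and $\bm{A}g$ in place
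of $g$.

\begin{example}\label{counter}
Let $\mathcal{P}=[0,1]$ and $\delta(v,v')=(v-v')/2$, and let $\mu$ have the
density $1+\delta$. The Lebesgue integrals of $\delta$, $\delta^2$ and $\delta^3$
over the square are $0$, $1/24$ and $0$. Hence, for $g=1-t\delta$,
\[
\int g^2d\mu=1+\frac{t^2-2t}{24}\;,\qquad\int(\bm{S}g)^2d\mu=1\;,\qquad
\int(\bm{A}g)^2d\mu=\frac{t^2}{24}\;.
\]
For $t=1$ the first integral is $23/24$, so
$D(K^S,\mu,\lambda)>D(K,\mu,\lambda)$ for all $\lambda$. For $t=24$ the first
integral is $23$ and the third is $24$, so
$D(K^A,\mu,\lambda)>D(K,\mu,\lambda)$ for all $\lambda$.
\end{example}

The gap in the original argument is that its measure dependent symmetrizer and
anti-symmetrizer, although idempotent, are not orthogonal projections unless
$\mu$ is symmetric, and the Rayleigh--Ritz comparison needs orthogonality. In a
related direction, \citet{lawrence} show that symmetrization can increase the
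risk of high-dimensional ridge regression when the covariance breaks the
symmetry.

To describe what remains true, let $\omu$ be the average of $\mu$ and its image
under $\sigma$. Since $\mu\leq2\omu$, we can write $d\mu=(1+\delta)\,d\omu$ with
$|\delta|\leq1$. The image of $\mu$ has density $1+\delta\circ\sigma$, and the two
densities add up to $2$, so $\delta$ can be taken anti-symmetric. Put
\[
\theta=1-\|\delta\|_{L^\infty(\X,\omu)}^2\in[0,1]\;.
\]
Then $\theta=1$ exactly when $\mu$ is symmetric.

\begin{theorem}\label{general}
Let $\mu$ be arbitrary and fix $\lambda>0$.
\begin{enumerate}
\item[(i)] For every $K$, both $D(K^S,\mu,\lambda)$ and $D(K^A,\mu,\lambda)$ are
at most $D(K,\omu,\lambda)$.
\item[(ii)] If $K=K^{PI}$, then (\ref{claimone}) holds.
\item[(iii)] Let $0\leq c\leq1$. The inequality
$D(cK^S,\mu,\lambda)\leq D(K,\mu,\lambda)$ holds for all $K$ if and only if
$c\leq\theta$, and the same is true with $K^A$ in place of $K^S$.
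\end{enumerate}
In particular, each inequality in (\ref{claimone}) holds for all kernels if and
only if $\mu$ is symmetric.
\end{theorem}
\noindent The proof is given in Section~\ref{generalproof}.

\subsection{Approximation Analysis}

The feature maps also give the approximation theorem of
\citet[Theorem~4.6]{pahikkala}, which extends a result of \citet{waegeman} on
Kronecker product kernels.

\begin{theorem}\label{approx}
If $\mathcal{F}\subseteq\Hs(K)$, then
\[
\{r+r\circ\sigma:r\in\mathcal{F}\}\subseteq\Hs(K^S)\quad\text{and}\quad
\{r-r\circ\sigma:r\in\mathcal{F}\}\subseteq\Hs(K^A)\;.
\]
The same holds with the three spaces replaced by their closures in the uniform
norm.
\end{theorem}
\begin{proof}
If $r=\langle w,\Phi(\cdot)\rangle$, then
$r+r\circ\sigma=\langle2w,\Phi^S(\cdot)\rangle$ and
$r-r\circ\sigma=\langle2w,\Phi^A(\cdot)\rangle$, and (\ref{rkhs}) applies. The
maps $r\mapsto r\pm r\circ\sigma$ are continuous in the uniform norm, so the
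inclusions pass to the closures.
\end{proof}

\subsection{Regularization Bias}

Let $f\in L^2(\X,\mu)$ be the regression function and let $\bm{J}$ be as in the
proof of Lemma~\ref{twoforms}. The regularized approximation of $f$ in $\Hs(K)$
is $\bm{J}w$, where $w$ minimizes $\|f-\bm{J}w\|^2+\lambda\|w\|^2$, and the
regularization bias is $\epsilon_{rg}(f,K,\lambda)=\|f-\bm{J}w\|^2$. Applying
$\bm{J}$ to the normal equation $\lambda w=\bm{J}^*(f-\bm{J}w)$ gives
$(\bm{T}_K+\lambda\bm{I})(f-\bm{J}w)=\lambda f$, and hence the usual formula
\begin{equation}\label{biasformula}
\epsilon_{rg}(f,K,\lambda)=\lambda^2\|(\bm{T}_K+\lambda\bm{I})^{-1}f\|^2\;.
\end{equation}
The next statement is Theorem~4.9 of \citet{pahikkala}.

\begin{theorem}\label{bias}
Let $\mu$ be symmetric, let $K(x,x)\leq1$ on $\X$, and put $\alpha=\lambda$ and
$\beta=\lambda+1$. If $f$ is symmetric, then $K^{PI}$ and $K^S$ have the same
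regularization bias. If $f$ is anti-symmetric, then $K^{PI}$ and $K^A$ do. In
both cases,
\[
\frac{4\alpha^2\beta^2}{(\alpha^2+\beta^2)^2}\,\epsilon_{rg}(f,K,\lambda)
\leq\epsilon_{rg}(f,K^{PI},\lambda)
\leq\frac{(\alpha+\beta)^2}{4\alpha\beta}\,\epsilon_{rg}(f,K,\lambda)\;.
\]
\end{theorem}
\noindent The constants equal the original ones,
$1-(\alpha^2-\beta^2)^2/(\alpha^2+\beta^2)^2$ and $1+1/(4\lambda^2+4\lambda)$.
The proof is given in Section~\ref{biasproof}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{general}}\label{generalproof}

\begin{proof}
(i) The functions $\Phi^S\otimes\Phi^S$ and $\Phi^A\otimes\Phi^A$ are symmetric,
so $\bm{C}_S$ and $\bm{C}_A$ do not change when $\mu$ is replaced by $\omu$. Now
apply Theorem~\ref{main} to $\omu$.

(ii) Here $\bm{T}_K=\bm{T}_{K^S}+\bm{T}_{K^A}$, with both terms positive. The
effective dimension of a kernel with integral operator $\bm{T}$ is
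$\trace(\bm{I}-\lambda(\bm{T}+\lambda\bm{I})^{-1})$, which is monotone in
$\bm{T}$ by Lemma~\ref{inversion}.

(iii) Let $g\in L^2(\X,\omu)$, $s=\bm{S}g$ and $a=\bm{A}g$. Expanding
$(s+a)^2(1+\delta)$ and discarding the anti-symmetric terms, we get
\begin{equation}\label{square}
\int g^2d\mu=\int(s^2+a^2+2\delta sa)\,d\omu
=\int\big((1-\delta^2)s^2+(a+\delta s)^2\big)\,d\omu\;,
\end{equation}
and the same identity with $s$ and $a$ exchanged. The symmetric functions $s^2$
and $a^2$ have the same integrals under $\mu$ as under $\omu$. Thus
$\int g^2d\mu$ is at least $\theta\int s^2d\mu$ and at least
$\theta\int a^2d\mu$. Taking $g=\langle w,\Phi(\cdot)\rangle$ shows that
$\bm{C}\geq c\,\bm{C}_S$ and $\bm{C}\geq c\,\bm{C}_A$ whenever $c\leq\theta$.
The right-hand sides are the covariance operators of the feature maps
$\sqrt{c}\,\Phi^S$ and $\sqrt{c}\,\Phi^A$ of $cK^S$ and $cK^A$, so
Lemmas~\ref{twoforms} and~\ref{inversion} give the two inequalities.

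Conversely, let $\theta<c\leq1$. The set $E=\{1-\delta^2<c\}$ is invariant under
$\sigma$ and has positive $\omu$-measure, and $\delta\neq0$ on it. For
$s=1_E$ and $a=-\delta s$, identity (\ref{square}) shows that $g=s+a$ satisfies
\[
\int g^2d\mu<c\int(\bm{S}g)^2d\mu\;.
\]
For $a=\delta1_E$ and $s=-\delta a$, the exchanged identity gives the same
inequality with $\bm{A}$ in place of $\bm{S}$. Both sides are continuous in
$g\in L^2(\X,\omu)$, where the continuous functions are dense. Each strict
inequality therefore also holds for some continuous $g$, and by (\ref{rankone})
the kernel $g(x)g(\ox)$ is a counterexample.

The last assertion of the theorem is the case $c=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{bias}}\label{biasproof}

\begin{proof}
Let $\bm{B}$ be self-adjoint with $p\bm{I}\leq\bm{B}\leq q\bm{I}$ and $p>0$. Then
\begin{equation}\label{kantorovich}
2\sqrt{pq}\,\|h\|\,\|\bm{B}h\|\leq\|\bm{B}h\|^2+pq\|h\|^2
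\leq(p+q)\langle h,\bm{B}h\rangle\;.
\end{equation}
The first step is the arithmetic-geometric mean inequality, and the second is
obtained by squaring $\|\bm{B}h-\frac{p+q}{2}h\|\leq\frac{q-p}{2}\|h\|$. This is
a classical form of Kantorovich's inequality \citep{greub}, with the argument of
\citet{diaz}.

Since $\mu$ is symmetric, $\bm{S}$ and $\bm{A}$ are complementary orthogonal
projections on $L^2(\X,\mu)$. Passing from $\Phi$ to $\Phi^S$ replaces $\bm{J}$
by $\bm{S}\bm{J}$, so $\bm{T}_{K^S}=\bm{S}\bm{T}_K\bm{S}$. Likewise
$\bm{T}_{K^A}=\bm{A}\bm{T}_K\bm{A}$, and $\bm{T}_{K^{PI}}$ is their sum. We may
assume that $f\neq0$. We treat symmetric $f$; for the other case, exchange
$\bm{S}$ and $\bm{A}$.

Put $\bm{M}=\bm{T}_K+\lambda\bm{I}$. As
$\|\bm{T}_K\|=\|\bm{J}\|^2\leq\int K(x,x)\,d\mu\leq1$, we have
$\alpha\bm{I}\leq\bm{M}\leq\beta\bm{I}$. Let $\bm{N}$ be the restriction of
$\bm{S}\bm{M}$ to the subspace of symmetric functions. On that subspace $\bm{N}$
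is self-adjoint, is at least $\alpha\bm{I}$, and agrees with both
$\bm{T}_{K^S}+\lambda\bm{I}$ and $\bm{T}_{K^{PI}}+\lambda\bm{I}$. Set
\[
u=\bm{M}^{-1}f\;,\qquad y=\bm{N}^{-1}f\;,\qquad z=\bm{N}^{-1}y\;.
\]
These vectors are nonzero, and $y$ and $z$ are symmetric. By
(\ref{biasformula}), the bias is $\lambda^2\|u\|^2$ for $K$, and it is
$\lambda^2\|y\|^2$ for both $K^S$ and $K^{PI}$.

For the lower bound, the symmetry of $f$ gives
\[
\langle u,\bm{M}^2u\rangle=\langle f,f\rangle=\langle f,\bm{N}y\rangle
=\langle f,\bm{M}y\rangle=\langle\bm{M}^2u,y\rangle\leq\|\bm{M}^2u\|\,\|y\|\;.
\]
Hence (\ref{kantorovich}) with $\bm{B}=\bm{M}^2$ and $h=u$ yields
$2\alpha\beta\|u\|\leq(\alpha^2+\beta^2)\|y\|$.

For the upper bound, $\langle z,\bm{M}z\rangle=\langle z,y\rangle\leq\|z\|\,\|y\|$,
so (\ref{kantorovich}) with $\bm{B}=\bm{M}$ and $h=z$ yields
$2\sqrt{\alpha\beta}\,\|\bm{M}z\|\leq(\alpha+\beta)\|y\|$. Therefore
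\[
\|y\|^2=\langle\bm{N}z,y\rangle=\langle z,f\rangle=\langle\bm{M}z,u\rangle
\leq\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\,\|y\|\,\|u\|\;.
\]
Squaring the two resulting bounds on $\|y\|/\|u\|$ completes the proof.
\end{proof}

\end{document}
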